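\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\PAL}{\mathcal{L}_\mathrm{PAL}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\id}{\mathrm{id}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\pin}{\mathsf{pin}}
\newcommand{\spy}{\mathsf{spy}}
\newcommand{\broken}{\mathsf{broken}}
\newcommand{\painted}{\mathsf{painted}}
\newcommand{\intact}{\mathsf{intact}}
\newcommand{\act}{\mathsf{active}}
\newcommand{\free}{\mathsf{free}}
\newcommand{\ready}{\mathsf{ready}}
\newcommand{\spent}{\mathsf{spent}}
\newcommand{\wipe}{\mathrm{wipe}}
\newcommand{\diff}{\mathrm{diff}}

\title{Decomposing Formulas into Successful Ones:\\ the Multi-agent Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The Moore sentence is unsuccessful, but it is a conjunction of two successful
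formulas. We ask which formulas of Public Announcement Logic, over S5 with
infinitely many propositional letters, are equivalent to conjunctions of
successful formulas. With one agent all of them are, and two conjuncts suffice.
With two or more agents, the least number of conjuncts can be any positive
integer, the formula $K_aL_bp$ has no such decomposition, and the existence of a
decomposition is undecidable. With two or more agents it is also undecidable
whether a formula is a disjunction of successful formulas, and whether its
announcement can be replaced by a finite sequence of successful announcements.
\end{abstract}

\section{Introduction}
Public Announcement Logic (PAL) treats an announcement as the deletion of the
worlds where the announced formula is false. It goes back to Plaza \cite{plaza}
and, with common knowledge, to Baltag, Moss and Solecki \cite{BMS}. Our reference
for its basic theory is \cite{DEL}.

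A formula is successful if it is always true after its own announcement. The
standard unsuccessful formula is the Moore sentence $p\land\neg Kp$. Both of its
conjuncts are successful \cite{secret}. It fails because one conjunct removes the
worlds on which the other depends. Holliday and Icard \cite{HI} showed that, for
one agent, every failure has a Moorean source. Saraf and Sourabh \cite{SS} pointed
out that with two agents failure needs no binary connective: the formula
$K_aL_bp$, where $L_b=\neg K_b\neg$, is unsuccessful. They classified the strings
of operators with no repeated agent, and went on to ask when a conjunction of
successful formulas is successful.

Their observation concerns the way $K_aL_bp$ is written. The formula might still
be a Moore-like conjunction in disguise. This suggests turning their question
around: \emph{which formulas are equivalent to conjunctions of successful
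formulas?} Call the least number of conjuncts the \emph{rank} of the formula, and
let the rank be $\infty$ if there is no such conjunction. We prove the following
over S5, with infinitely many letters available.
\begin{enumerate}
\item With one agent, every formula has rank at most $2$ (Theorem \ref{one}).
\item Every unsuccessful simple single term formula in the sense of \cite{SS},
such as $K_aL_bp$, has rank $\infty$ (Proposition \ref{simple}).
\item With at least two agents, every positive integer is a rank
(Theorem \ref{hier}).
\item With at least two agents, having finite rank is $\Sigma^0_1$-complete, and
so is having rank at most $k$, for each $k\ge2$. The same holds for decompositions
into disjunctions of successful formulas and into sequences of successful
announcements (Theorem \ref{main} and Corollary \ref{complete}).
\end{enumerate}
The last item is the main result. By comparison, having rank $1$ is
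PSPACE-complete for multi-agent epistemic formulas \cite{HI}.

We know of no earlier treatment of these decomposition problems. The closest
results say that successful formulas are not closed under conjunction
\cite{secret} or disjunction \cite{HI}, and do not describe the closures. Yamada
extends the Moorean analysis of unknowability to several agents \cite{Y1}, and
studies announcements as operators, with success as idempotence \cite{Y2}. In
those terms, our problem about sequences asks which announcements are products of
idempotents. That question is classical for maps on a set \cite{howie}, and Salo
\cite{salo} showed it decidable for cellular automata on one-dimensional full
shifts.

Section 2 fixes the definitions. Section 3 proves the first three results and
Section 4 proves the fourth. Section 5 shows that every formula can be built from
successful ones if both $\land$ and $\lor$ are allowed. Section 6 lists open
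questions.

\section{Preliminaries and Previous Work}
Let $I$ be a finite nonempty set of agents and $\mathsf{Prop}$ a countably
infinite set of letters. The language $\PAL$ is
\[\phi ::= p\mid\neg\phi\mid\phi\land\phi\mid K_i\phi\mid C\phi\mid[\phi]\phi ,\]
and $L_i\phi$ abbreviates $\neg K_i\neg\phi$. A formula without $C$ and without
announcements is \emph{epistemic}.

A model $M$ consists of a possibly empty set of worlds, a valuation, and an
equivalence relation for each agent $i$, whose classes we call $i$-\emph{cells}.
The \emph{component} of a world is the submodel reachable from it. The formula
$K_i\phi$ holds at $w$ if $\phi$ holds throughout the $i$-cell of $w$, and $C\phi$
holds if $\phi$ holds throughout its component. We write $F_\phi(M)$ for the set
of worlds where $\phi$ is false, $M-D$ for the result of deleting the worlds in
$D$, and $M|_\phi$ for $M-F_\phi(M)$. Then $M,w\models[\phi]\psi$ iff
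$M,w\models\phi$ implies $M|_\phi,w\models\psi$.

We use three standard facts \cite{DEL}. Formulas of $\PAL$ are invariant under
bisimulation, the validities of $\PAL$ are recursively enumerable, and validity of
formulas without $C$ is decidable.

\begin{definition}[\textbf{Successful and exhaustive formulas}]
A formula $\phi$ is successful if, for every $M$, it is true throughout $M|_\phi$.
A formula $\delta$ is exhaustive if $\neg\delta$ is successful, that is, if
deleting the $\delta$-worlds always leaves a model with no $\delta$-world.
\end{definition}

\begin{definition}[\textbf{Decompositions}]
We call $\phi$ the conjunction (disjunction) of $\psi_1,\dots,\psi_k$ if it is
equivalent to $\psi_1\land\dots\land\psi_k$ (to $\psi_1\lor\dots\lor\psi_k$). We
call it their product if $M|_\phi=M|_{\psi_1}\cdots|_{\psi_k}$ for every $M$. The
rank of $\phi$ is the least $k\ge1$ such that $\phi$ is a conjunction of $k$
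successful formulas of $\PAL$, and is $\infty$ if there is no such $k$.
\end{definition}

Thus $\phi$ has rank at most $k$ iff $\neg\phi$ is a disjunction of $k$ exhaustive
formulas. The pieces may have any modal depth, and may use common knowledge and
letters or agents absent from $\phi$.

\begin{example}
The Moore sentence has rank $2$. It is also a product of two successful formulas:
first announce $\neg Kp$, then announce $p$.
\end{example}

A \emph{single term formula} is $E_1\dots E_n\alpha$, where each $E_j$ is a $K$ or
$L$ operator and $\alpha$ is propositional. It is \emph{simple} if no agent occurs
twice, and \emph{compound} otherwise.

\begin{proposition}[Saraf and Sourabh \cite{SS}, Propositions 3.1 and 3.3]
\label{ss}
A simple single term formula with no $L$ operator in the scope of a $K$ operator
is successful.
\end{proposition}

We use two conventions. When we describe a model by its $a$-cells and $b$-cells,
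all cells not mentioned, including those of other agents, are singletons. By
\emph{sorts} we mean finitely many formulas $p_j\land\bigwedge_{l\ne j}\neg p_l$,
so a world has at most one sort. In the models we build, a world of the $j$-th
sort makes only the letter $p_j$ true.

\section{The Rank of a Formula}
\subsection{Single agent formulas}
For one agent, finiteness of the rank can be derived from conjunctive normal forms
and the closure of super-successful formulas under disjunction \cite{HI}. A parity
argument gives a uniform bound.

\begin{theorem}\label{one}
If $|I|=1$, every formula is a conjunction of two successful formulas, and is a
product of finitely many successful formulas.
\end{theorem}
\begin{proof}
Identify each valuation of the letters of $\phi$ with a conjunction of literals.
The \emph{type} of a cell is the set $Z$ of valuations occurring in it. It is
defined by $\tau_Z=K\bigvee Z\land\bigwedge_{\alpha\in Z}L\alpha$. The truth of
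$\phi$ at a world depends only on its valuation and the type of its cell. So
announcing $\phi$ turns a cell of type $Z$ into one of some type
$g(Z)\subseteq Z$, where the empty type means that the cell vanishes. Put
$g(\emptyset)=\emptyset$.

Let the \emph{height} $h(Z)$ be the least $n$ with $g^{n+1}(Z)=g^n(Z)$. The
formula $\phi$ holds throughout every cell of height $0$, and $h(g(Z))=h(Z)-1$
when $h(Z)>0$. For $A\subseteq\mathbb N$ put
\[\psi_A=\Big(\bigvee_{h(Z)\in A}\tau_Z\Big)\to\phi .\]
Suppose $A$ contains no two consecutive numbers. A cell whose height is $0$ or
lies outside $A$ satisfies $\psi_A$ throughout, and is unchanged by its
announcement. Any other cell vanishes or acquires a height outside $A$. Hence
$\psi_A$ is successful.

Now $\phi$ is equivalent to $\psi_{\mathrm{even}}\land\psi_{\mathrm{odd}}$. It is
also the product of $\psi_{\{1\}},\dots,\psi_{\{n\}}$, in this order, where
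$n\ge1$ bounds all heights. Indeed, a cell of type $Z$ and height $j>0$ is changed
only at step $j$, where it gets type $g(Z)$. \qed
\end{proof}

\subsection{Simple single term formulas}
For the rest of Section 3 and in Section 4, $a$ and $b$ are distinct agents. With
two agents, a deletion can leave a model that looks exactly as it did before, as
in Hilbert's hotel.

\begin{definition}[\textbf{Hotels}]
A hotel for $\phi$ is a pair $(M,w)$ with $w\in F_\phi(M)$ such that, whenever
$w\in D\subseteq F_\phi(M)$, some component of $M-D$ is isomorphic to the
component of $w$ in $M$. It is tight if, in addition, $\phi$ is true throughout
$M-D$ for every nonempty $D\subseteq F_\phi(M)\setminus\{w\}$.
\end{definition}

\begin{lemma}\label{hotel}
If $(M,w)$ is a hotel for $\phi$, every successful consequence of $\phi$ is true
at $w$, and so $\phi$ has rank $\infty$. If the hotel is tight, $\phi$ is not a
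product of successful formulas.
\end{lemma}
\begin{proof}
Let $\psi$ be successful with $F_\psi(M)\subseteq F_\phi(M)$. If $\psi$ were false
at $w$, it would be false at the copy of $w$ in $M|_\psi$, contradicting success.
So $\psi$ is true at $w$. This proves the first claim.

Suppose that the hotel is tight and $\phi$ is the product of successful formulas
$\psi_1,\dots,\psi_k$. Let $j$ be least such that $D=F_{\psi_j}(M)$ is nonempty.
Then $D\subseteq F_\phi(M)$, so $w\notin D$ by the previous paragraph. By
tightness, $\phi$ is true throughout $M'=M-D$. The sequence therefore deletes
nothing from $M'$, so every $\psi_i$ is true throughout $M'$. Applied to $M$, the
sequence reaches $M'$ at step $j$ and stays there. It never deletes $w$, a
contradiction. \qed
\end{proof}

\begin{proposition}\label{simple}
An unsuccessful simple single term formula has rank $\infty$, and is not a product
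of successful formulas.
\end{proposition}
\begin{proof}
Let $\phi=E_1\dots E_n\alpha$ be simple and unsuccessful. Then $\alpha$ is neither
a tautology nor a contradiction, and by Proposition \ref{ss} some $K_a$ precedes
some $L_b$. Let $M$ be the infinite path
\[u_0\sim_a v_0\sim_b u_1\sim_a v_1\sim_b u_2\sim_a v_2\sim_b\cdots\]
The $u_i$ share one valuation, which falsifies $\alpha$, and the $v_i$ share one
which satisfies it. The other agents have singleton cells, so $\phi$ agrees with
$K_aL_b\alpha$ in all submodels of $M$.

The formula $L_b\alpha$ fails only at $u_0$, so $F_\phi(M)=\{u_0,v_0\}$. If $v_0$
is deleted, with or without $u_0$, the component of $u_1$ is isomorphic to $M$. If
only $u_0$ is deleted, $L_b\alpha$ holds everywhere, and hence so does $\phi$.
Thus $(M,v_0)$ is a tight hotel. \qed
\end{proof}

So the contrast drawn in \cite{SS} survives logical equivalence. The formula
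$K_aL_bp$ does not even follow from the set of all its successful consequences.

\subsection{Formulas of finite rank}
The next proof adapts the counting argument for arc colourings of directed graphs
\cite{HE}.

\begin{theorem}\label{hier}
If $|I|\ge2$, then for every $k\ge1$ some epistemic formula has rank exactly $k$.
\end{theorem}
\begin{proof}
Take sorts $z,s_1,\dots,s_k$ and put
\[\delta_c=s_c\land\neg L_a\Big(z\land L_b\bigvee_{d\ne c}s_d\Big),\qquad
\phi=\neg(\delta_1\lor\dots\lor\delta_k).\]
Deleting worlds of sort $s_c$ does not change the truth value of $\delta_c$ at any
remaining world. So each $\delta_c$ is exhaustive, and $\phi$ has rank at most
$k$.

List the subsets of $\{1,\dots,k\}$ as $Z_1,\dots,Z_{2^k}$ in order of
nondecreasing size. For $i<j$ choose $c(j,i)\in Z_j\setminus Z_i$. We define
finite connected models $M_j$ by recursion. Each has a \emph{root} of sort $z$,
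alone in its $b$-cell. The $a$-cell of the root of $M_j$ consists of the root and,
for each $i<j$, a world $y_{j,i}$ of sort $s_{c(j,i)}$. For each $i<j$, add a
fresh copy of $M_i$, and let its root form a $b$-cell with $y_{j,i}$.

We claim that $F_\phi(M_j)=\{y_{j,i}:i<j\}$. These worlds falsify $\phi$ because
the root of $M_j$ is alone in its $b$-cell. Worlds of sort $z$ satisfy $\phi$. Any
other world is a copy of some $y_{i,h}$, in a copy of $M_i$ attached through a
copy of some $y_{l,i}$. Since $c(i,h)\in Z_i$ and $c(l,i)\notin Z_i$, these two
worlds have different sorts, and $\phi$ holds at the former.

Suppose $\neg\phi$ is the disjunction of exhaustive formulas
$\epsilon_1,\dots,\epsilon_m$. Let $A_j$ be the set of those $n$ for which
$\epsilon_n$ is true somewhere in $M_j$. Given $i<j$, choose $n$ with
$M_j,y_{j,i}\models\epsilon_n$. Deleting the $\epsilon_n$-worlds of $M_j$ removes
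$y_{j,i}$ and nothing in the copy of $M_i$ attached to it. That copy becomes a
component, so exhaustiveness gives $n\notin A_i$, while $n\in A_j$. The $2^k$ sets
$A_j\subseteq\{1,\dots,m\}$ are therefore distinct, and $m\ge k$. \qed
\end{proof}

\section{Undecidability of Decomposition}
A \emph{tile system} is a finite set $T$ with relations
$\mathrm{hor},\mathrm{ver}\subseteq T\times T$. It \emph{tiles} if some map
$t:\mathbb N^2\to T$ has $(t(i,j),t(i+1,j))\in\mathrm{hor}$ and
$(t(i,j),t(i,j+1))\in\mathrm{ver}$ for all $i,j$. By compactness this is
equivalent to tiling the plane. By Berger's theorem \cite{berger}, the set of tile
systems that do not tile is $\Sigma^0_1$-complete.

\begin{theorem}\label{main}
Let $|I|\ge2$. From a tile system $T$ one can compute two-agent epistemic formulas
$\phi^\land_T$, $\phi^\circ_T$ and $\phi^\lor_T$ with the following properties.
\begin{enumerate}
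\item If $T$ does not tile, they are respectively a conjunction, a product and a
disjunction of two successful epistemic formulas.
\item If $T$ tiles, then $\phi^\land_T$ is not a conjunction, $\phi^\circ_T$ is
not a product, and $\phi^\lor_T$ is not a disjunction of any number of successful
formulas of $\PAL$.
\end{enumerate}
\end{theorem}

The idea for conjunctions and products is as follows. A successful formula that
deletes the first world of an endless queue must leave a trace, since otherwise it
would want to delete the next world too. We arrange that the only possible trace
is a visible defect in a tiled grid. If $T$ does not tile, one fixed announcement
exposes a defect in every would-be grid. If $T$ tiles, the true grid has no defect
to expose, and we obtain a hotel.

\subsection{Networks}
Fix $T$. A \emph{network} is a set of nodes with four binary relations $S,X,Y,P$
and with the following unary predicates: the tiles $t\in T$, and five \emph{marks}
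$\key,\pin,f_1,f_2,f_3$. The marks $f_c$ are called \emph{flags}.

\emph{Network formulas} are built from the unary predicates by Boolean connectives
and the diamonds $\dia R$ and $\dia{R^-}$, for $R\in\{S,X,Y,P\}$ and its converse
$R^-$. If $\pi$ is built from these relations and $\id$ by union, converse and
composition (read from left to right), then $\dia\pi$ and its dual $[\pi]$ are the
usual abbreviations. A network formula is \emph{rigid} if it contains no marks.

Take a sort $s_u$ for each unary predicate $u$, two sorts $s_R,s'_R$ for each of
the four relations, and one further sort $s_0$. Every model $M$ determines a
network $\G(M)$ whose nodes are its $b$-cells. The predicate $u$ holds at $x$ if
$x$ contains a world of sort $s_u$. We put $xRy$ if some world of sort $s_R$ in
$x$ shares an $a$-cell with some world of sort $s'_R$ in $y$. Define a translation
that commutes with the Boolean connectives by $u^*=L_bs_u$ and
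\[(\dia R\theta)^*=L_b(s_R\land L_a(s'_R\land\theta^*)),\qquad
(\dia{R^-}\theta)^*=L_b(s'_R\land L_a(s_R\land\theta^*)).\]
By induction, $M,w\models\theta^*$ iff $\theta$ holds in $\G(M)$ at the $b$-cell
of $w$.

Consider a disjunction of formulas $s_u\land\theta_u^*$, where $u$ ranges over
some of the marks. Deleting its worlds from $M$ \emph{erases} each such mark $u$,
simultaneously, at the nodes satisfying $\theta_u$. The only other possible change
to $\G(M)$ is that some nodes lying on no edge disappear. This affects no formula
at the remaining nodes, and we ignore it. Erasing marks does not affect rigid
formulas.

Conversely, every network $\G$ arises from a model $M(\G)$. The $b$-cell for a
node $x$ has one world of sort $s_0$, and one of sort $s_u$ for each $u$ true at
$x$. For each edge $xRy$, add a world of sort $s_R$ to the cell of $x$ and a world
of sort $s'_R$ to the cell of $y$, and let these two form an $a$-cell. Deleting
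any set of mark worlds from $M(\G)$ gives $M(\G')$, where $\G'$ is $\G$ with the
corresponding marks erased.

\subsection{Exposing a defect}
Think of $X$ and $Y$ as steps in a grid, and of $S$ as linking a spy point
\cite{BS} to the points of that grid. Define
\begin{align*}
\spy={}&\dia S\top\land[S]\Big(\bigvee_{t\in T}t\land\dia X\top\land\dia Y\top
\land[X\cup Y]\dia{S^-}\top\Big)\\
&\land[S]\Big(\bigwedge_{(t,t')\notin\mathrm{hor}}(t\to[X]\neg t')\land
\bigwedge_{(t,t')\notin\mathrm{ver}}(t\to[Y]\neg t')\Big),\\
Q={}&\id\ \cup\ X^-X\ \cup\ Y^-Y\ \cup\ Y^-X^-YX\ \cup\ S(X\cup Y)S^-,\\
W={}&(\id\cup S)Q.
\end{align*}
The relation $Q$ joins nodes that would coincide in a true grid with one spy. We
say that $r$ \emph{watches} $x$ if $rWx$. Note that $W$ contains $\id\cup S$. Put
\begin{align*}
\diff(\theta)&=(\theta\land\dia Q\neg\theta)\lor(\neg\theta\land\dia Q\theta),\\
\broken&=\spy\land\dia{\id\cup S}\big(\diff(f_1)\lor\diff(f_2)\lor\diff(f_3)\big).
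\end{align*}
The only marks that matter for $\broken$ at $r$ are the flags at nodes watched by
$r$.

The next lemma builds a grid up to modal equivalence. This idea comes from the
undecidability proofs for quantified announcements by French and van Ditmarsch
\cite{FvD} and by {\AA}gotnes, van Ditmarsch and French \cite{AvDF}.

\begin{lemma}\label{sep}
If $T$ does not tile, there are rigid formulas $\theta_1,\dots,\theta_m$ such that
\begin{equation}\label{eqsep}
\spy\to\dia{\id\cup S}\bigvee_{j\le m}\diff(\theta_j)
\end{equation}
is true at every node of every network.
\end{lemma}
\begin{proof}
Suppose not. Then every finite subset of
\[\Gamma=\{\spy\}\cup\{[\id\cup S]\neg\diff(\theta):\theta\text{ rigid}\}\]
is satisfiable. By first-order compactness, $\Gamma$ is true at some node of some
network. In that network, call a node \emph{good} if it satisfies $\Gamma$, and
write $x\equiv y$ if $x$ and $y$ satisfy the same rigid formulas. Since $\Gamma$
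consists of rigid formulas, goodness is invariant under $\equiv$. Let $U$ be the
set of $S$-successors of good nodes. It is nonempty, and
\begin{equation}\label{eqQ}
\text{if $x$ is good or $x\in U$, then $xQy$ implies $x\equiv y$.}
\end{equation}

Every node in $U$ has an $X$-successor and a $Y$-successor, and all such
successors lie in $U$. For let $r$ be good, $rSx$ and $x(X\cup Y)y$. Since $r$
satisfies $\spy$, there is $r'$ with $r'Sy$. Then $rQr'$, so $r'$ is good by
(\ref{eqQ}).

Next, let $x\equiv x'$ be in $U$, with $xXy$ and $x'Xy'$. If a rigid $\theta$
holds at $y$, it holds at some $X$-successor $y''$ of $x'$. As $y''\in U$ and
$y''Qy'$, it holds at $y'$. So $y\equiv y'$. Thus $X$ induces a function $\hat X$
on $U/{\equiv}$, and likewise $Y$ induces $\hat Y$. These functions commute, since
$x(XY)z$ and $x(YX)z'$ imply $zQz'$.

Fix a class $e\in U/{\equiv}$, and place at $(i,j)$ any tile true in the class
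$\hat X^i\hat Y^je$. By the definition of $\spy$, such a tile exists and
neighbouring tiles match. So $T$ tiles, a contradiction. \qed
\end{proof}

The number $m$ is not known when the reduction is computed, and we have only three
flags. We shorten the list by the colour reduction of Cole and Vishkin \cite{CV},
applied as for weak colourings \cite{NS}. The point is that it can be carried out
by modal formulas.

\begin{lemma}\label{three}
If $T$ does not tile, there are rigid formulas $\chi_1,\chi_2,\chi_3$ such that
\[\painted=\spy\land[W]\bigwedge_{c\le3}(f_c\leftrightarrow\chi_c)\]
implies $\broken$ in every network.
\end{lemma}
\begin{proof}
Let $\theta_1,\dots,\theta_m$ be as in Lemma \ref{sep}, and suppose $m\ge4$. For a
node $x$, let $j(x)$ be the least $j$ such that $x$ satisfies $\diff(\theta_j)$,
and let $j(x)=1$ if there is none. The \emph{colour} of $x$ is the pair consisting
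of $j(x)$ and the truth value of $\theta_{j(x)}$ at $x$. Each colour is defined by
a rigid formula, and there are $2m\le2^{m-1}$ colours. Writing the colours in
binary gives $m-1$ rigid formulas whose truth values determine the colour.

Suppose $x$ satisfies some $\diff(\theta_j)$. Choose $y$ with $xQy$ that differs
from $x$ on $\theta_{j(x)}$. Either $j(y)\ne j(x)$, or the second coordinates of
the two colours differ. So $x$ and $y$ differ on one of the new formulas, and
(\ref{eqsep}) remains valid for the shorter list.

Repeating this, and padding with $\top$ if necessary, we get a list
$\chi_1,\chi_2,\chi_3$ for which (\ref{eqsep}) is valid. If $r$ satisfies
$\painted$, there are then $x,y$ with $r(\id\cup S)x$ and $xQy$ that differ on
some $\chi_c$. Both are watched by $r$, so they differ on $f_c$. \qed
\end{proof}

If $T$ does tile, fix a tiling. A \emph{plate} consists of the grid $\mathbb N^2$,
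labelled by this tiling and with its unit steps as $X$ and $Y$, together with a
\emph{centre} that is $S$-related to every grid node. Consider any disjoint union
of plates, with any marks and $P$-edges added. There $Q$ is the identity, so
$\broken$ is false everywhere. The formula $\spy$ holds exactly at the centres. A
centre watches exactly its own plate, and a grid node watches only itself.

\subsection{Conjunctions}
Read $xPr$ as ``$r$ stands directly ahead of $x$ in the queue''. Define
\begin{align*}
\intact&=\spy\land\pin\land[W](f_1\land f_2\land f_3),\\
\act&=\key\land[P]\neg\key,\\
\free&=[W^-](\spy\to\key),\\
\ready&=\intact\land\act\land[W]\free\land[P]\neg\broken .
\end{align*}
In an arbitrary network several spies may watch the same node. The formula $\free$
will protect the flags watched by a spy that has lost its key. Let
$s_f=s_{f_1}\lor s_{f_2}\lor s_{f_3}$, and put
\[\delta_0=s_f\land(\free\land\dia{W^-}\act)^*,\qquad
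\phi^\land_T=\neg\big((s_\key\land\ready^*)\lor\delta_0\big).\]
When $T$ does not tile, we also define, with $\chi_c$ from Lemma \ref{three},
\[\delta_1=(s_\key\land\ready^*)\lor
\bigvee_{c\le3}\big(s_{f_c}\land(\free\land\dia{W^-}\ready\land\neg\chi_c)^*\big).\]

\begin{lemma}\label{step}
Suppose $T$ does not tile. Let $M$ be any model, $\G=\G(M)$ and
$\G'=\G(M|_{\neg\delta_1})$.
\begin{enumerate}
\item A node that is ready in $\G$ is broken and has no key in $\G'$.
\item A node with no key in $\G$ is broken in $\G'$ iff it is broken in $\G$.
\item No node is ready in $\G'$. Consequently $\delta_1$ is exhaustive.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, let $r$ be ready in $\G$. Its key is erased. In $\G$, every node that $r$
watches has all three flags and satisfies $\free\land\dia{W^-}\ready$. Such a node
keeps $f_c$ exactly when it satisfies $\chi_c$. So $r$ is painted in $\G'$, and is
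broken by Lemma \ref{three}.

For 2, let $r$ have no key in $\G$. If $r$ does not satisfy $\spy$, it is broken
in neither network. If it does, no node that it watches is free in $\G$, so no
flag is erased at these nodes.

For 3, suppose $x$ is ready in $\G'$. It still has its key, so it is not ready in
$\G$. The formulas $\intact$, $\key$ and $[W]\free$ contain marks only positively.
They hold at $x$ in $\G'$, and hence in $\G$. So there is $r$ with $xPr$ that has
a key or is broken in $\G$. In $\G'$ it has no key and is not broken, because $x$
is ready there. If $r$ has a key in $\G$, that key was erased, so $r$ is ready in
$\G$, which contradicts 1. Otherwise $r$ is broken in $\G$, which contradicts 2.

Every disjunct of $\delta_1$ requires a ready node, so $M|_{\neg\delta_1}$ has no
$\delta_1$-world. \qed
\end{proof}

When $T$ tiles, we use the following network $\mathcal H$. It is a disjoint union
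of plates arranged in levels $n\in\mathbb Z$. A \emph{pattern} is a placement of
flags and pins on the nodes of a plate.
\begin{itemize}
\item Each level has, for every pattern, a countably infinite family of plates
with that pattern and no keys.
\item Each level $n\ge0$ has one more plate $B_n$. It has all three flags at every
node, a key and a pin at its centre $r_n$, and no other marks.
\item $P$ relates every centre of level $n$ to every centre of level $n-1$.
\end{itemize}
The only active node of $\mathcal H$ is $r_0$. It is intact, it is the only spy
watching any node of $B_0$, and no node is broken. So $r_0$ is the only ready
node. Let $w_0$ be the world of $M(\mathcal H)$ representing its key.

\begin{lemma}\label{shift}
If $D$ is a set of mark worlds of $B_0$ with $w_0\in D$, then $M(\mathcal H)-D$ is
isomorphic to $M(\mathcal H)$.
\end{lemma}
\begin{proof}
The deletion turns $B_0$ into a keyless plate with some pattern. Level $0$ then
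consists of a countably infinite family of keyless plates for each pattern, just
as level $-1$ does. So we can map each level $n$ of $\mathcal H$ isomorphically
onto level $n+1$ of the new network. Together these maps also respect $P$. \qed
\end{proof}

\begin{proposition}\label{conj}
The formula $\phi^\land_T$ has the properties stated in Theorem \ref{main}.
\end{proposition}
\begin{proof}
Suppose $T$ does not tile. Since $\ready$ implies $\act$, the flag disjuncts of
$\delta_1$ imply $\delta_0$. So $\phi^\land_T$ is equivalent to
$\neg\delta_0\land\neg\delta_1$. The formula $\delta_0$ is exhaustive, because it
erases only flags and $\free\land\dia{W^-}\act$ contains no flags. The formula
$\delta_1$ is exhaustive by Lemma \ref{step}.

Suppose $T$ tiles. In $M(\mathcal H)$, the formula $\phi^\land_T$ is false exactly
at $w_0$ and at the flag worlds of $B_0$. By Lemma \ref{shift},
$(M(\mathcal H),w_0)$ is a hotel for it, and Lemma \ref{hotel} applies. \qed
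\end{proof}

\subsection{Products and disjunctions}
For a product, the second announcement has to remove the flags left by the first.
This may make other spies broken, so it removes their pins as well. For a network
formula $\theta$, put
\begin{align*}
\wipe(\theta)&=\big(s_f\land(\dia{W^-}\theta)^*\big)\lor
\big(s_\pin\land(\dia{WW^-}\theta)^*\big),\\
\spent&=\broken\land\pin\land\neg\key,\\
\phi^\circ_T&=\neg\big((s_\key\land\ready^*)\lor\wipe(\ready\lor\spent)\big).
\end{align*}

\begin{proposition}\label{prod}
The formula $\phi^\circ_T$ has the properties stated in Theorem \ref{main}.
\end{proposition}
\begin{proof}
We first check that $\wipe(\spent)$ is exhaustive. It is enough to show that no
node is spent after its worlds are deleted. Suppose $x$ is. Then $x$ kept its pin,
so it did not satisfy $\dia{WW^-}\spent$ beforehand. Hence no flag was erased at a
node watched by $x$, and $x$ was already spent. Since $WW^-$ is reflexive, $x$ did
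satisfy $\dia{WW^-}\spent$, a contradiction.

Suppose $T$ does not tile. Announce $\neg\delta_1$ and then $\neg\wipe(\spent)$.
Both are successful. The first step erases the keys of the ready nodes, some flags
at nodes watched by ready nodes, and nothing else. By parts 1 and 2 of Lemma
\ref{step}, the nodes that are spent after this step are exactly those that were
ready or spent before it. So the second step deletes exactly those remaining
worlds that originally satisfied $\wipe(\ready\lor\spent)$. The flag worlds
deleted in the first step satisfied this formula too. The two steps together
therefore have the same effect as announcing $\phi^\circ_T$.

Suppose $T$ tiles. In $M(\mathcal H)$, the formula $\phi^\circ_T$ is false exactly
at the mark worlds of $B_0$. By Lemma \ref{shift}, $(M(\mathcal H),w_0)$ is a
hotel for it. If we delete a nonempty set of these worlds that omits $w_0$, then
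$r_0$ is still the only active node but is no longer intact. No node is then ready
or spent, so $\phi^\circ_T$ holds everywhere. The hotel is tight, and Lemma
\ref{hotel} applies. \qed
\end{proof}

For disjunctions no queue is needed. Put
\[\phi^\lor_T=\neg s_\pin\land\big(s_\key\to(\intact\lor\broken)^*\big).\]

\begin{proposition}\label{disj}
The formula $\phi^\lor_T$ has the properties stated in Theorem \ref{main}.
\end{proposition}
\begin{proof}
Suppose $T$ does not tile, and let
\begin{align*}
\psi_0&=\neg s_\pin\land(s_\key\to\broken^*),\\
\psi_1&=\neg s_\pin\land\big(s_\key\to(\intact\lor\painted)^*\big)\land
\bigwedge_{c\le3}(s_{f_c}\to\chi_c^*).
\end{align*}
Both imply $\phi^\lor_T$, the second by Lemma \ref{three}. A world that satisfies
$\phi^\lor_T$ but not $\psi_0$ is a key world of an intact node, so it satisfies
$\psi_1$. Hence $\phi^\lor_T$ is equivalent to $\psi_0\lor\psi_1$.

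Announcing $\psi_0$ erases only pins and keys, which do not occur in $\broken$. So
$\psi_0$ is successful. Announcing $\psi_1$ erases all pins, some keys, and each
flag $f_c$ exactly where $\chi_c$ fails. A node that keeps its key was intact or
painted, and in both cases it is painted afterwards. As the $\chi_c$ are rigid,
$\psi_1$ is successful.

Suppose $T$ tiles. Let $M=M(B_0)$ be the model of the single plate $B_0$. Its key
world $w$ satisfies $\phi^\lor_T$. If $\phi^\lor_T$ were a disjunction of
successful formulas, some disjunct $\psi$ would hold at $w$, and success would
give $M|_\psi,w\models\phi^\lor_T$. But $M|_\psi$ has no pin world, so no node is
intact. Moreover every edge of $\G(M|_\psi)$ comes from an edge of the plate, so
$Q$ is still the identity and no node is broken. Thus $\phi^\lor_T$ is false at
$w$ in $M|_\psi$, a contradiction. \qed
\end{proof}

The definitions of $\phi^\land_T$, $\phi^\circ_T$ and $\phi^\lor_T$ do not involve
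the $\chi_c$, so these formulas are computable from $T$. Propositions \ref{conj},
\ref{prod} and \ref{disj} therefore prove Theorem \ref{main}.

\begin{corollary}\label{complete}
Let $|I|\ge2$ and $k\ge2$. It is $\Sigma^0_1$-complete to decide whether an
epistemic formula is a conjunction of $k$ successful formulas, and also whether it
is a conjunction of finitely many. The same holds for products and for
disjunctions.
\end{corollary}
\begin{proof}
Hardness follows from Theorem \ref{main}, since a decomposition can be padded with
the successful formulas $\top$ or $\bot$. For membership, note that $\psi$ is
successful iff $[\psi]\psi$ is valid, and that $\phi$ is the product of
$\psi_1,\dots,\psi_k$ iff $\phi\leftrightarrow\neg[\psi_1]\dots[\psi_k]\bot$ is
valid. In all three cases a decomposition is thus witnessed by finitely many
validities, and these are recursively enumerable. \qed
\end{proof}

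\section{Other Results}
The conjuncts of a formula of rank $2$ may have to be far deeper than the formula
itself.

\begin{corollary}
Let $|I|\ge2$. There is no total computable function $g$ such that every epistemic
$\phi$ that is a conjunction of two successful epistemic formulas is a conjunction
of finitely many successful epistemic formulas of modal depth at most $g(\phi)$.
\end{corollary}
\begin{proof}
Replacing the letters that do not occur in $\phi$ by $\bot$ preserves a
decomposition, since it amounts to considering only models where those letters are
false. Up to equivalence there are finitely many epistemic formulas of depth at
most $g(\phi^\land_T)$ in the letters of $\phi^\land_T$, and they can be listed
effectively. We could test which are successful consequences of $\phi^\land_T$,
and whether these together imply $\phi^\land_T$. By Theorem \ref{main}, this would
decide whether $T$ tiles. \qed
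\end{proof}

Saraf and Sourabh \cite{SS} suggest approaching success through conjunctive or
disjunctive normal forms. If arbitrary successful formulas are admitted as
literals, a disjunctive normal form always exists.

\begin{theorem}\label{dnf}
For any $I$, every formula of $\PAL$ is a disjunction of finitely many formulas of
rank at most $2$.
\end{theorem}
\begin{proof}
Let $\alpha$ range over the valuations of the letters of $\phi$, written as
conjunctions of literals. Then $\phi$ is the disjunction of the formulas
$\alpha\land\phi$. By bisimulation invariance, $\phi$ has the same truth value at
all pointed models of $C\alpha$. Any announcement that implies $\alpha$ makes
$C\alpha$ true everywhere.

If $C\alpha$ implies $\phi$, it follows that $\alpha\land\phi$ is successful.
Otherwise $C\alpha$ implies $\neg\phi$, and $\alpha\land\phi$ is equivalent to
\[\big(\alpha\land(\phi\lor C\alpha)\big)\land\neg C\alpha .\]
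The first conjunct is successful for the same reason. The second is successful
because its announcement keeps or deletes whole components. \qed
\end{proof}

\section{Discussion and Conclusion}
With one agent, every unsuccessful formula fails as the Moore sentence does, by
interference between two successful conjuncts. With two agents this description
breaks down already for $K_aL_bp$, and no algorithm recognizes the formulas to
which it applies. Closing the successful formulas under both $\land$ and $\lor$
gives the whole language, up to equivalence. Closing them under just one of the
two gives an undecidable class as soon as there are two agents.

We leave two questions open. The first is whether every unsuccessful
\emph{compound} single term formula has rank $\infty$. Proposition \ref{simple}
covers only the simple ones. The second is whether the rank of a formula, when
finite, is bounded by a computable function of its length. Our reduction does not
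settle this, because Lemma \ref{three} keeps the number of conjuncts at two and
moves all the growth into their depth.

\end{document}
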